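\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}

\title{Fair Division with Balanced Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ indivisible goods and $n$ agents with additive valuations, where every good also carries $k$ feature scores in $[0,1]$ that are common to all agents. Yoneda and Yoneda (2026) asked how evenly these scores can be spread by an allocation that is envy-free up to one good (EF1), and obtained an imbalance of $O(m^{1-1/k})$ for constant $k \geq 2$.

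We prove that there is always an EF1 allocation in which, for every feature, the totals of any two bundles differ by $O(\sqrt{k})$. This bound depends on neither $n$ nor $m$. In the worst case it is optimal up to a constant factor, even if fairness is not required. The proof is topological and non-constructive; the weaker bound $O(\sqrt{n+k})$ can be achieved in expected polynomial time. As a consequence, $n$ groups with $n+k$ additive members in total always admit an allocation that is envy-free up to $O(\sqrt{k})$ goods, which matches a lower bound of Dupr\'e la Tour (2026). The method also bounds the number of soft conflicts at every single good, for any number of agents.
\end{abstract}

\section{Introduction}

A division of goods often has to satisfy both the people who receive the goods and the institution that hands them out. The recipients compare bundles by their own tastes. For them, the standard guarantee is \emph{envy-freeness up to one good (EF1)} \cite{LMM04,Bud11}. The institution compares bundles by objective measurements, and it wants all bundles to look alike. The school example of Yoneda and Yoneda (2026) \cite{YY26} has a natural version of this kind.

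\begin{description}
\item[\textbf{Forming comparable classes.}] A school assigns $m$ students to $n$ teachers, who should not envy each other. The school also wants the classes to be similar in size, in gender composition, in the test results for each subject, and in the number of students who need extra support.
\end{description}

We model the measurements by $k$ \emph{features}, each of which gives every good a score in $[0,1]$. The \emph{discrepancy} of an allocation is the largest difference between the totals of two bundles in one feature. At the end of their paper on soft conflicts, Yoneda and Yoneda \cite{YY26} ask whether EF1 can be combined with small discrepancy. Their ``closest points'' method gives $O(m^{1-1/k})$ for constant $k \geq 2$. In this paper, we determine the answer up to a constant factor.

\paragraph{The baseline.}
If we ignore the agents, the problem is that of multicolor discrepancy. There, $O(\sqrt{k})$ is always achievable \cite{Spe85,DS03}, and $\Omega(\sqrt{k})$ is sometimes necessary for every $n \geq 2$ \cite{MM26}. So the best one can hope for is that EF1 costs only a constant factor over this worst case. It is not obvious that this should be true. EF1 imposes $n(n-1)$ inequalities, possibly far more than $k$, and each of them tolerates an error of only one good.

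\paragraph{Our contributions.}
All valuations are nonnegative and additive, and all constants hidden in $O(\cdot)$ are absolute.
\begin{enumerate}
\item \textbf{EF1 with optimal worst-case discrepancy.} For all $n$, $m$ and $k$, there is an EF1 allocation with discrepancy $O(\sqrt{k})$ (Theorem~\ref{thm:main}). This is an existence result. Discrepancy $O(\sqrt{n+k})$, which is optimal when $n = O(k)$, can be reached in expected polynomial time (Theorem~\ref{thm:few}).

The proof has two main parts. First, we show that it suffices to hand out the goods in a few rounds, each of which is \emph{exactly} envy-free after small fictitious payments. The payments can be replaced by goods so that the total envy over all rounds is at most one good (Lemma~\ref{lem:game}). Second, we find such rounds by offering a \emph{menu} of already rounded bundles in place of each fractional bundle. A combination of the Borsuk--Ulam and Brouwer theorems selects the menus and the agents' utility levels together (Lemma~\ref{lem:menu}). Since nothing is rounded afterwards, no envy is lost to rounding.

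\item \textbf{Fair division among groups.} If $n$ groups have $n+k$ members in total, with $k \geq 1$, then some allocation is envy-free up to $O(\sqrt{k})$ goods for all members, and is EF1 for one prescribed member of each group (Corollary~\ref{cor:groups}). The order $\sqrt{k}$ is optimal for all group sizes \cite{Dup26}.

\item \textbf{Overlapping categories and soft conflicts.} If each good lies in at most $\Delta$ categories, some EF1 allocation splits every category evenly up to $O(\Delta \log^2 m)$ goods (Theorem~\ref{thm:categories}). For every conflict graph, some EF1 allocation places each good of degree $d$ together with at most $d/n + O(\sqrt{(d/n)\log m} + \log^2 m)$ of its neighbors (Corollary~\ref{cor:conflicts}).
\end{enumerate}

In Theorem~\ref{thm:main} the bundle sizes differ by $O(\sqrt{k})$, whereas in \cite{YY26} they differ by at most one. We do not settle the separate conjecture of \cite{YY26} that EF1 is always compatible with violating at most a $1/n$ fraction of the conflicts.

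\paragraph{Positioning of our research and related works.}
\begin{enumerate}
\item For one feature, EF1 and discrepancy at most $1$ are compatible. This follows from Bu et al.\ (2023) \cite{BLL23} and Barman et al.\ (2025) \cite{BELS25}: one sorts the goods by score and applies the algorithm of Biswas \& Barman (2018) \cite{BB18} to consecutive blocks. For $k \geq 2$ real-valued features, the best published bound with EF1 that we know of is the one in \cite{YY26}.

\item Smaller discrepancy was known only with weaker fairness. Manurangsi \& Suksompong (2022) \cite{MS22} obtain discrepancy $O(c)$ and envy-freeness up to $O(c)$ goods with $c = \sqrt{n+k}$. The closest result to ours is by Dupr\'e la Tour (2026) \cite{Dup26}. He obtains $c = \min\{k, \sqrt{k \log n}\}$ when $n$ is a prime power, loses a further factor $\log m/\log n$ for other $n$, and asks for the prime-power assumption to be removed. We remove this assumption and both logarithmic factors, and we reduce the agents' envy to one good.

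\item Several of our tools have precedents. Adding dummy agents up to a nearby prime is taken from \cite{Dup26}. Extracting an envy-free assignment from a doubly stochastic matrix goes back to Gale \cite{Gal84}, and is combined with necklace splitting in \cite{JPZ21}. Cookson et al.\ (2026) \cite{CRDS26} give each bundle a private pool and move inside it by exchanges. In this way they obtain size-balanced EF1 allocations for monotone valuations and prime-power $n$; our menus are related to their pools. The accounting in Lemma~\ref{lem:game} follows the analysis of weighted picking sequences \cite{CISZ21}, and the use of sunflowers to find equal sums is classical \cite{ES92}.
\end{enumerate}

\section{Preliminaries}

\paragraph{Fair division of indivisible goods.}
There are $n \geq 2$ agents and a set $M$ of $m \geq 2$ goods. Agent $i$ values good $g$ at $v_i(g) \geq 0$ and a set $S$ at $v_i(S) = \sum_{g \in S} v_i(g)$. A \emph{partial allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint \emph{bundles}. It is an \emph{allocation} if the bundles cover $M$.

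\begin{definition}
A partial allocation is \emph{EF1} if for all $i \neq j$ there is a set $Y \subseteq A_j$ with $|Y| \leq 1$ and $v_i(A_i) \geq v_i(A_j \setminus Y)$.
\end{definition}

\paragraph{Features.}
Each good has a vector $x_g \in [0,1]^k$, where $k \geq 1$, and we put $x(S) = \sum_{g \in S} x_g$. We write $\|\cdot\|$ for the maximum norm, and distances between vectors refer to this norm. The \emph{discrepancy} of sets $S_1,\dots,S_n$ is $\max_{i,j} \|x(S_i) - x(S_j)\|$.

\paragraph{Conventions.}
In the proofs of our upper bounds we make three assumptions.
\begin{itemize}
\item $m \geq n$. Otherwise we give the goods to distinct agents, which is EF1 and has discrepancy at most $1$.
\item The first feature equals $1$ on every good. Adding such a feature only increases $k$ by one.
\item All values are positive. Otherwise we add $\varepsilon$ to every value. Some allocation then works for a sequence $\varepsilon \to 0$, and it is EF1 in the limit.
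\end{itemize}

\section{Basic Facts}

We first record that the order $\sqrt{k}$ cannot be improved.

\begin{proposition}[\cite{MM26}]
\label{prop:lower}
For all $n \geq 2$ and $k \geq 1$, there are goods with $k$ binary features such that every allocation has discrepancy at least $\sqrt{k-1}/16$.
\end{proposition}

Indeed, \cite{MM26} constructs features with $\|x(S) - x(M)/n\| \geq \sqrt{k-1}/16$ for all $S \subseteq M$, and $x(M)/n$ is the average of the vectors $x(A_i)$. For upper bounds we rely on Spencer's theorem.

\begin{lemma}[\cite{Spe85,LSV86,LM15}]
\label{lem:spencer}
Let $w_1,\dots,w_s \in [-1,1]^d$.
\begin{enumerate}
\item[(a)] There are signs for which $\|\sum_a \pm w_a\|$ is $O(\sqrt{s\log(2d/s)})$ if $s \leq d$, and $O(\sqrt{d})$ if $s \geq d$. In both cases this is $O(d^{1/6}s^{1/3})$.
\item[(b)] For every $y \in [0,1]^s$ there is $z \in \{0,1\}^s$, equal to $y$ on the integral coordinates of $y$, with $\|\sum_a (z_a-y_a)w_a\| = O(\sqrt{d})$. It can be found in expected polynomial time.
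\end{enumerate}
\end{lemma}

The following consequences are obtained by recursive halving, as in \cite{DS03}.

\begin{lemma}
\label{lem:split}
The following hold for vectors in $[-1,1]^d$.
\begin{enumerate}
\item[(a)] Any finite family can be partitioned, in expected polynomial time, into $n$ parts whose sums differ pairwise by $O(\sqrt{d})$.
\item[(b)] If $q$ is a power of two, any $qs$ vectors can be partitioned into $q$ parts of size $s$ whose sums are within $O(d^{1/6}s^{1/3})$ of their average.
\item[(c)] Any $s$ vectors with sum $w$ can be ordered so that every prefix sum is within $O(d^{1/6}s^{1/3})$ of the segment from $0$ to $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) To make $a \geq 2$ parts, round the constant vector $\lfloor a/2 \rfloor/a$ by Lemma~\ref{lem:spencer}(b). Then recursively make $\lfloor a/2 \rfloor$ parts from the selected vectors and $\lceil a/2 \rceil$ parts from the others. The split changes the average sum per part by $O(\sqrt{d}/a)$ on either side. Along a branch of the recursion $a$ decreases geometrically, so these changes total $O(\sqrt{d})$.

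For (b) and (c), note that any $r$ vectors can be split into halves of sizes $\lfloor r/2 \rfloor$ and $\lceil r/2 \rceil$ whose sums differ by $O(d^{1/6}r^{1/3})$. To see this, pair up the vectors and apply Lemma~\ref{lem:spencer}(a) to the halved differences of the pairs. An unpaired vector adds at most $1$.

(b) Halve recursively. Splitting a family of size $2^a s$ changes the average sum per part by $O(2^{-a} d^{1/6}(2^a s)^{1/3})$, and we sum over $a \geq 1$.

(c) Halve the family into parts with sums $(w+\eta)/2$ and $(w-\eta)/2$. Order each part recursively and concatenate the orders. The broken line through $0$, $(w+\eta)/2$ and $w$ stays within $\|\eta\|/2$ of the segment. So each level of the recursion adds at most its halving error, and these errors decrease geometrically.
\end{proof}

The last fact lets us dispose of a small number of leftover goods.

\begin{lemma}[\cite{BB18}]
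\label{lem:finish}
If an EF1 partial allocation leaves at most $an$ goods unallocated, where $a$ is an integer, then an EF1 allocation can be obtained in polynomial time by adding at most $a$ goods to each bundle and permuting the bundles.
\end{lemma}

\begin{proof}
Repeat the following $a$ times. Rotate bundles along envy cycles until the envy graph is acyclic; this preserves EF1 \cite{LMM04}. Then let each agent take her favorite remaining good, if any, in an order where $i$ precedes $j$ whenever $i$ envies $j$. The envy of an agent toward later agents does not grow. Toward earlier agents she had no envy, so it suffices to remove their new good.
\end{proof}

\section{Few Agents}

When $n = O(k)$, we can afford to treat the valuations as additional features. This leaves an envy of $O(\sqrt{k})$ goods, which we cancel with goods reserved in advance.

\begin{theorem}
\label{thm:few}
For additive valuations, an EF1 allocation with discrepancy $O(\sqrt{n+k})$ can be computed in expected polynomial time.
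\end{theorem}

\begin{proof}
Let $D = O(\sqrt{n+k})$ be an integer that bounds the differences in Lemma~\ref{lem:split}(a) for $d = n+k$. If $m < n(D+1)$, apply Lemma~\ref{lem:finish} to the empty partial allocation.

Otherwise, reserve goods by $D+1$ rounds of round-robin, where in each round every agent picks her favorite remaining good. Let $\varphi_i(t)$ be the value to agent $i$ of her first $t$ picks, and let $u_i$ be the value of her last pick. Every unreserved good has $v_i(g) \leq u_i$. Apply Lemma~\ref{lem:split}(a) to the vectors $(x_g, v_1(g)/u_1, \dots, v_n(g)/u_n)$. This partitions the unreserved goods into sets $S_1,\dots,S_n$ with discrepancy at most $D$, such that $|v_i(S_j) - v_i(S_l)| \leq Du_i$ for all $i,j,l$.

Attach a counter $t_j = 0$ to each $S_j$. Give one pair $(S_j,t_j)$ to each agent, and let agent $i$ value it at $v_i(S_j) + \varphi_i(t_j)$. While some counter is zero, rotate the pairs along envy cycles until some pair is unenvied, and raise the counter of that pair by one. The holder of a zero counter envies every pair with counter $D+1$, so no counter ever exceeds $D+1$.

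At the end, renumber the pairs so that agent $i$ holds $(S_i,t_i)$. Each pair was unenvied just before its last raise, and no agent's utility ever decreased. Hence
\[
v_i(S_i) + \varphi_i(t_i) \geq v_i(S_j) + \varphi_i(t_j-1) \qquad \text{for all } i,j.
\]
Give agent $i$ the set $S_i$ and her first $t_i$ picks. She values her own $l$-th pick at least as much as the $(l+1)$-th pick of $j$. So she does not envy $j$ once the first pick of $j$ is removed. Lemma~\ref{lem:finish} places the unused reserved goods, and the final discrepancy is at most $D + 2(D+1)$.
\end{proof}

\section{Any Number of Agents}

When $n$ is much larger than $k$, balancing all the valuations is too expensive by Proposition~\ref{prop:lower}. In this section, we control envy directly.

\subsection{The Strategy: Paying with Goods}

Let $R \subseteq M$ be a set of goods, called the \emph{pool}. We introduce fictitious money, one unit of which is worth at least as much as any good of the pool.

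\begin{definition}
\label{def:money}
Continuous functions $\varphi_1,\dots,\varphi_n \colon \R \to \R$ are \emph{admissible} for $R$ if there are numbers $u_i > 0$ such that $v_i(g) \leq u_i$ for all $g \in R$, and $\varphi_i(t') - \varphi_i(t) \geq u_i(t'-t)$ whenever $t \leq t'$. Sets $S_1,\dots,S_n \subseteq R$ are \emph{envy-free with payments} if there are $t_1,\dots,t_n \in [0,4]$ with
\begin{equation}
\label{eq:ef}
v_i(S_i) + \varphi_i(t_i) \geq v_i(S_j) + \varphi_i(t_j) \qquad \text{for all } i,j.
\end{equation}
\end{definition}

\paragraph{The game.}
As in \cite{YY26}, it is convenient to hand the choices that we do not control to an adversary. Our game has different rules. The adversary first deletes $n$ goods from $M$, and the rest form the pool. As long as the pool has at least $12n$ goods, the following round is played.
\begin{enumerate}
\item The adversary deletes $4n$ goods from the pool and announces functions that are admissible for the remaining pool.
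\item The player removes from the pool disjoint sets $S_1,\dots,S_n$ that are envy-free with payments.
\end{enumerate}
Let $K_i$ be the union of the sets $S_i$ over all rounds.

\begin{lemma}
\label{lem:game}
The adversary has a strategy with the following property. If the game ends after $h$ rounds, then an EF1 allocation can be obtained by adding at most $8h+13$ goods to each of $K_1,\dots,K_n$ and permuting the bundles.
\end{lemma}

\begin{proof}
The adversary maintains a partial allocation $(A_1,\dots,A_n)$ disjoint from the pool, goods $f_i \in A_i$, \emph{credits} $r_i \in [0,1)$, and numbers $u_i > 0$ with $v_i(g) \leq u_i$ for every good $g$ of the pool. The invariant is
\begin{equation}
\label{eq:invariant}
v_i(A_i) - v_i(A_j \setminus \{f_j\}) \geq (1 + r_i - r_j)\,u_i \qquad \text{for all } i \neq j.
\end{equation}
The right-hand side is positive, so \eqref{eq:invariant} implies EF1. At the start, each agent in turn takes her favorite remaining good $f_i$. These are the $n$ deleted goods. Then \eqref{eq:invariant} holds with $r_i = 0$ and $u_i = v_i(f_i)$.

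\emph{Step 1 of a round.} For $l = 1,\dots,4$, agent $j$ picks her favorite remaining good $z_{j,l}$ of the pool at time $r_j + l - 1$. Picks are made in order of time, with ties broken arbitrarily. These are the $4n$ deleted goods. For $\tau \in \R$, let $\lambda_i(\tau)$ be the value to agent $i$ of her latest pick strictly before time $\tau$, or $u_i$ if there is no such pick. The adversary announces
\[
\varphi_i(t) = \int_0^t \lambda_i(\tau)\,d\tau .
\]
Put $u_i' = v_i(z_{i,4}) > 0$. Then $\lambda_i \geq u_i'$ everywhere, and every good left in the pool is worth at most $u_i'$ to agent $i$. So the functions are admissible. Moreover,
\begin{equation}
\label{eq:picks}
v_i(z_{i,l}) = \int_{r_i+l-1}^{r_i+l} \lambda_i(\tau)\,d\tau
\qquad \text{and} \qquad
v_i(z_{j,l}) \leq \int_{r_j+l-2}^{r_j+l-1} \lambda_i(\tau)\,d\tau .
\end{equation}
The inequality holds because $v_i(z_{j,l}) \leq u_i$, and $z_{j,l}$ was available at every pick of $i$ strictly before time $r_j+l-1$.

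\emph{After Step 2.} Let $t_1,\dots,t_n$ be the payments in \eqref{eq:ef}. Put
\[
q_i = \lceil t_i - r_i \rceil \in \{0,\dots,4\}, \qquad r_i' = r_i + q_i - t_i \in [0,1).
\]
Let $Z_i$ consist of the first $q_i$ picks of agent $i$, and add $S_i \cup Z_i$ to $A_i$. The unused picks stay outside the pool and remain unallocated until the end. We sum \eqref{eq:picks}, using $\varphi_i(t) = tu_i$ for $t \leq r_i$:
\begin{align*}
v_i(Z_i) &= \varphi_i(t_i + r_i') - \varphi_i(r_i) \;\geq\; \varphi_i(t_i) + r_i'u_i' - r_iu_i, \\
v_i(Z_j) &\leq \varphi_i(t_j + r_j' - 1) - \varphi_i(r_j - 1) \;\leq\; \varphi_i(t_j) - (1-r_j')u_i' + (1-r_j)u_i .
\end{align*}
Together with \eqref{eq:ef}, these give
\[
v_i(S_i \cup Z_i) - v_i(S_j \cup Z_j) \geq (1 + r_i' - r_j')u_i' - (1 + r_i - r_j)u_i .
\]
Adding this to \eqref{eq:invariant} restores the invariant with $r_i'$ and $u_i'$.

When the game ends, $A_i$ consists of $K_i$ and at most $4h+1$ other goods. At most $(4h+12)n$ goods are unallocated, and Lemma~\ref{lem:finish} completes the proof.
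\end{proof}

Thus the final discrepancy is at most the sum of the discrepancies of the rounds, plus $O(h+1)$.

\subsection{Key Idea: Menus}

The player needs \eqref{eq:ef} to hold exactly, with payments that do not grow with $n$ or $k$. Rounding an envy-free fractional division does not provide this. Instead, we attach to each fractional bundle $y$ a family of acceptable integral bundles, and we postpone the choice among them.

\begin{definition}
Let $Q$ be a nonempty finite set. A \emph{menu system} assigns to every $y \in [0,1]^Q$ an \emph{inner menu} $\In(y)$ and an \emph{outer menu} $\Out(y)$, with $\In(y) \subseteq \Out(y) \subseteq 2^R$, such that:
\begin{enumerate}
\item[(M1)] $\In(y)$ is nonempty.
\item[(M2)] For every $S$, the sets $\{y : S \in \In(y)\}$ and $\{y : S \in \Out(y)\}$ are open in $[0,1]^Q$.
\item[(M3)] Any two members of $\In(y)$ are joined by a sequence in $\Out(y)$ whose consecutive sets have symmetric difference of size at most $2$.
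\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:menu}
Fix admissible functions for $R$, a menu system, and an odd prime $p \geq n$. Let $f \colon [0,1]^Q \to \R^d$ be a continuous map whose first coordinate is $\|y\|_1$. Then there are $y^1,\dots,y^n \in [0,1]^Q$ with pairwise disjoint supports such that
\[
f(y^1) = \dots = f(y^n), \qquad \|y^i\|_1 \geq \frac{|Q|+1}{p} - (d+1),
\]
and there are sets $S_i \in \Out(y^i)$ that are envy-free with payments.
\end{lemma}

The proof uses a fixed-point statement, which we derive from two classical facts. Let $p$ be an odd prime.
\begin{itemize}
\item[(T1)] Every finite free $\Z_p$-complex of dimension $L$ has an equivariant map to the join of $L+1$ copies of $\Z_p$ \cite[Chapter~6]{Mat03}.
\item[(T2)] Suppose $\Z_p$ acts orthogonally on a sphere whose fixed points form a sphere of dimension at least one. Then the degree of an equivariant self-map is congruent modulo $p$ to the degree of its restriction to the fixed sphere \cite[Chapter~II]{tD87}.
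\end{itemize}

\begin{lemma}
\label{lem:fixed}
Let $W$ be a finite-dimensional orthogonal representation of $\Z_p$ with no nonzero fixed vector. Let $X$ be the join of $\dim W + 2$ copies of $\Z_p$, and let $\Omega = [-H,H]^p$, with $H > 0$, carry the trivial action. If $F \colon X \times \Omega \to W$ is continuous and equivariant, and $G \colon X \times \Omega \to \Omega$ is continuous and invariant, then $F(\xi,\sigma) = 0$ and $G(\xi,\sigma) = \sigma$ for some $(\xi,\sigma)$.
\end{lemma}

\begin{proof}
Suppose not. Let $V = W \oplus \mathbb{C}$, where a generator acts on $\mathbb{C}$ by $e^{2\pi \mathrm{i}/p}$. The unit sphere of $V$ is free and has dimension $\dim W + 1$. By (T1), we may replace $X$ by this sphere. Let $B$ be the unit ball of $V$, and define on $B \times \Omega$ the continuous equivariant map
\[
\Phi(s\xi,\sigma) = \bigl(sF(\xi,\sigma),\ \sigma - sG(\xi,\sigma)\bigr) \in W \oplus \R^p \qquad (0 \leq s \leq 1).
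\]
This map has no zero on the boundary of $B \times \Omega$. For $s = 1$ this is our assumption. For $s < 1$ and $\|\sigma\| = H$, it follows from $\|sG\| < H$.

Identify the boundary radially with the unit sphere of $V \oplus \R^p$, and normalize $\Phi$. We obtain an equivariant self-map of this sphere. Its image lies in the proper subspace $W \oplus \R^p$, so its degree is $0$. On the fixed sphere, where $s = 0$, it is the identity. This contradicts (T2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Add $p-n$ dummy agents with $v_i = 0$ and $\varphi_i(t) = t$. After replacing each $\varphi_i(t)$ by $\varphi_i(t+2)$, we look for payments in $[-2,2]$. Fix $\varepsilon \in (0,1)$.

\emph{Fractional bundles.} Let $W$ be the space of $p$-tuples of vectors in $\R^{d+1}$ with sum zero, on which $\Z_p$ acts by cyclic shifts. Put $L = \dim W + 1 = (d+1)(p-1)+1$, and let $X$ be the join of $L+1$ copies of $\Z_p$. A point $\xi \in X$ cuts $[0,|Q|]$ into $L+1$ intervals and labels those of positive length by $1,\dots,p$. Identify the elements of $Q$ with the unit intervals of $[0,|Q|]$. If label $j$ covers length $\ell$ of the element $a$, put $y^j_a = \max\{0, 2\ell - 1\}$.

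The vectors $y^1,\dots,y^p$ depend continuously on $\xi$ and have disjoint supports. The action permutes them cyclically. At most $L$ elements are cut, so
\begin{equation}
\label{eq:mass}
\sum_{j=1}^p \|y^j\|_1 \geq |Q| - L \geq |Q| + 1 - (d+1)p .
\end{equation}

\emph{Payments.} Let $H = |R|+3$ and $\sigma \in \Omega = [-H,H]^p$. We regard $\varphi_i(\sigma_i)$ as the utility promised to agent $i$. For $S \subseteq R$, define $\pi_i(S,\sigma)$ and $\pi(S,\sigma)$ by
\[
v_i(S) + \varphi_i\bigl(\pi_i(S,\sigma)\bigr) = \varphi_i(\sigma_i), \qquad \pi(S,\sigma) = \min_i \pi_i(S,\sigma).
\]
So $\pi(S,\sigma)$ is the largest payment that can accompany $S$ without exceeding anyone's promised utility. By admissibility, these functions are well defined and continuous in $\sigma$, and
\begin{equation}
\label{eq:lipschitz}
\sigma_i - |R| \leq \pi_i(S,\sigma) \leq \sigma_i, \qquad |\pi(S,\sigma) - \pi(S',\sigma)| \leq |S \triangle S'| .
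\end{equation}
By (M1) and (M2), there is a continuous partition of unity $(\alpha_S(y))_S$ with $\alpha_S(y) > 0$ only if $S \in \In(y)$. Define the average payment
\[
\mu(y,\sigma) = \sum_S \alpha_S(y)\,\pi(S,\sigma).
\]

\emph{Demands.} Call a pair $(S,i)$ \emph{valid} at $(y,\sigma)$ if
\[
S \in \Out(y), \qquad |\pi(S,\sigma) - \mu(y,\sigma)| < 2, \qquad \pi_i(S,\sigma) < \pi(S,\sigma) + \varepsilon .
\]
A valid pair always exists. Indeed, $\In(y)$ has a member with $\pi \leq \mu$ and a member with $\pi \geq \mu$. By (M3) and \eqref{eq:lipschitz}, some $S \in \Out(y)$ on a sequence between them has $|\pi - \mu| \leq 1$. We pair it with an agent who attains the minimum in $\pi(S,\sigma)$.

Validity is an open condition on $(y,\sigma)$. So there is a continuous partition of unity $(\beta_{S,i}(y,\sigma))_{S,i}$ that is positive only on valid pairs. Define, as functions of $(\xi,\sigma)$,
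\[
w_{ij} = \sum_S \beta_{S,i}(y^j,\sigma), \qquad w_i = \sum_{j=1}^p w_{ij}, \qquad \bar\mu = \frac1p \sum_{j=1}^p \mu(y^j,\sigma), \qquad e_i = w_i - 1 - \bar\mu .
\]
Each column of $(w_{ij})$ sums to $1$. Hence $\sum_i w_i = p$ and $\sum_i e_i = -p\bar\mu$.

\emph{The fixed point.} Let $F$ be the tuple of the vectors $(f(y^j), \mu(y^j,\sigma))$, $j = 1,\dots,p$, with their average subtracted. Let $G_i$ be the point of $[-H,H]$ nearest to $\sigma_i + e_i$. Then $F$ is equivariant and $G$ is invariant. Take $(\xi,\sigma)$ from Lemma~\ref{lem:fixed}. Since $F = 0$, all $f(y^j)$ are equal and all $\mu(y^j,\sigma)$ equal $\bar\mu$. With \eqref{eq:mass}, this gives the required bound on $\|y^j\|_1$. Since $G = \sigma$, we have $\sigma_i = -H$ if $e_i < 0$, and $\sigma_i = H$ if $e_i > 0$.

Suppose that $e_i < 0$ for some $i$. Then \eqref{eq:lipschitz} gives $\bar\mu \leq -H$, so $e_i \geq H-1 > 0$, a contradiction. Thus all $e_i$ are nonnegative, and $\bar\mu \leq 0$.

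Suppose that $\bar\mu < 0$, and choose $i$ with $w_i \geq 1$. Then $e_i > 0$, so $\sigma_i = H$ and $\pi_i(S,\sigma) \geq 3$ for all $S$. But a valid pair $(S,i)$ at any $(y^j,\sigma)$ has $\pi_i(S,\sigma) < \bar\mu + 2 + \varepsilon < 3$. So $w_i = 0$, again a contradiction. Therefore $\bar\mu = 0$, all $e_i$ vanish, and all $w_i$ equal $1$.

\emph{The assignment.} The matrix $(w_{ij})$ is now doubly stochastic, so its positive entries contain a perfect matching. After renumbering the $y^j$, each agent $i$ has a valid pair $(S_i,i)$ at $(y^i,\sigma)$. Put $t_i = \pi(S_i,\sigma) \in [-2,2]$. For all $i$ and $j$,
\[
v_i(S_j) + \varphi_i(t_j) \leq \varphi_i(\sigma_i) \leq v_i(S_i) + \varphi_i(t_i + \varepsilon).
\]
There is a sequence $\varepsilon \to 0$ along which the tuple $(S_1,\dots,S_p)$ is constant and the payments converge. The limit payments satisfy \eqref{eq:ef}. We keep the vectors $y^i$ from any one term of this sequence and discard the dummy agents.
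\end{proof}

\subsection{Three Moves}

We give the player three moves, suited to very large, medium and small pools. In this subsection, $R$ is the pool at Step~2 of a round, so $|R| \geq 8n$. A \emph{move} is a choice of disjoint sets $S_1,\dots,S_n \subseteq R$ that are envy-free with payments.

The first move removes the dependence on $m$. It applies the pigeonhole idea of \cite{YY26} to small sets of goods in place of single goods. We use the sunflower lemma \cite{ER60}: among more than $s!\,(n-1)^s$ distinct sets of size $s$, there are $n$ whose pairwise intersections all coincide.

\begin{lemma}
\label{lem:move1}
There is a move with discrepancy at most $1$ that leaves fewer than $(6(n+k))^5$ goods in the pool.
\end{lemma}

\begin{proof}
Let $d = n+k$ and $s = 6d$. Give each good of $R$ the vector $(x_g, v_1(g)/u_1,\dots,v_n(g)/u_n) \in [0,1]^d$, with $u_i$ as in Definition~\ref{def:money}. Start with empty sets $S_i$, and suppose that $r \geq s^5$ goods are still unused. Divide $[0,s]^d$ into $(sr^2)^d$ cubes of side $r^{-2}$. Some cube contains the sums of at least
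\[
\frac{(r/s)^s}{(sr^2)^d} = \left(\frac{r^4}{s^7}\right)^d \geq s^{13d} > s^{2s} > s!\,(n-1)^s
\]
of the $s$-element sets of unused goods. Take a sunflower of $n$ such sets and delete their common intersection. This leaves $n$ disjoint nonempty sets whose sums differ by at most $r^{-2}$. Add one of them to each $S_i$, and repeat until $r < s^5$.

The number $r$ decreases at each step, so the final sums differ by at most $\sum_{r \geq 2} r^{-2} < 1$. It remains to find payments. Alkan, Demange \& Gale \cite{ADG91} show that $n$ objects and any total amount of money can be divided among $n$ agents without envy, one object each, if the utilities are continuous, strictly increasing and unbounded in both directions in money. Apply this with total amount $n$, and renumber the sets accordingly. If $t_j - t_i > 1$, then agent $i$ would envy agent $j$, because $|v_i(S_i) - v_i(S_j)| \leq u_i$. The average payment is $1$, so all payments lie in $[0,2]$.
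\end{proof}

The second move uses menus that consist of all good roundings of $y$.

\begin{lemma}
\label{lem:move2}
For every odd prime $p \geq n$, there is a move with discrepancy $O(\sqrt{k})$ that leaves at most $(1-n/p)|R| + O(nk)$ goods in the pool.
\end{lemma}

\begin{proof}
Let $Q = R$ and $f(y) = \sum_g y_g x_g$. Choose $b = O(\sqrt{k})$ strictly larger than the error in Lemma~\ref{lem:spencer}(b), and than the error in Lemma~\ref{lem:split}(c) for at most $k+1$ vectors, both in dimension $k$. Define
\begin{align*}
\In(y) &= \{S \subseteq \supp y : \|x(S) - f(y)\| < b\}, \\
\Out(y) &= \{S \subseteq \supp y : \|x(S) - f(y)\| < 3b\}.
\end{align*}
Lemma~\ref{lem:spencer}(b) gives (M1). The conditions on $y$ are strict inequalities, which gives (M2).

For (M3), let $S,S' \in \In(y)$. Their indicator vectors are vertices of the polytope
\[
P = \{z \in [0,1]^{\supp y} : \|f(z) - f(y)\| \leq b\},
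\]
so they are joined by a path along edges of $P$. On an edge, the tight constraints have rank $|\supp y| - 1$, and the feature constraints account for rank at most $k$. Hence all but at most $k+1$ coordinates are constantly $0$ or constantly $1$ on that edge.

Round each vertex of the path by Lemma~\ref{lem:spencer}(b). We get a sequence of sets from $S$ to $S'$ whose feature vectors are within $2b$ of $f(y)$, and in which consecutive sets differ in at most $k+1$ goods. To pass from one set to the next, insert or delete these goods one at a time. Use the order that Lemma~\ref{lem:split}(c) gives for the corresponding vectors $\pm x_g$. Every intermediate feature vector is at distance less than $b$ from a segment whose ends are within $2b$ of $f(y)$. So all these sets belong to $\Out(y)$.

Now apply Lemma~\ref{lem:menu} with $d = k$. The sets $S_i \subseteq \supp y^i$ are disjoint and have discrepancy at most $6b$. The first feature shows that $|S_i| \geq \|y^i\|_1 - 3b \geq |R|/p - O(k)$.
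\end{proof}

This move may leave on the order of $k$ goods per agent, which is too many to place arbitrarily. The third move deals with them. It takes only a constant fraction of the pool, but its error can be made to shrink with the pool.

\begin{lemma}
\label{lem:move3}
There are a power of two $q \geq 2$ and an integer $s$, with $qs \leq |R|$ and $|R|/(16n) \leq s \leq |R|/n$, for which the following holds. Let $P_1,\dots,P_q \subseteq R$ be disjoint \emph{packets} of size $s$. For each $a < a'$, fix a path that turns $P_a$ into $P_{a'}$ by $s$ swaps, each of which replaces a good of $P_a$ by a good of $P_{a'}$. Then there is a move in which every $S_i$ lies on one of these paths. It leaves at most $\frac{15}{16}|R|$ goods in the pool.
\end{lemma}

\begin{proof}
By Bertrand's postulate, there is a prime $p$ with $n < p \leq 2n$, and it is odd. Take a power of two with $2p \leq q < 4p$, and put $s = \lfloor |R|/q \rfloor$. Since $q < 8n \leq |R|$, we have $s \geq |R|/(2q)$, and the bounds on $s$ follow.

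Let $Q = \{1,\dots,q\}$ and $f(y) = \|y\|_1$. Call $a \in Q$ \emph{available} at $y$ if $y_a > 0$ or $\|y\|_1 < 1/p$. This is an open condition, and some index is always available. Let $\In(y)$ consist of the packets with available indices. Let $\Out(y)$ consist of these packets and all sets on the paths between them. This is a menu system.

Lemma~\ref{lem:menu} with $d = 1$ gives $\|y^i\|_1 \geq (2p+1)/p - 2 = 1/p$. So the indices available at $y^i$ are exactly those in its support, and the sets $S_i$ are disjoint. Together they contain $ns \geq |R|/16$ goods.
\end{proof}

\subsection{The Construction}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for any number of agents with additive valuations and any number of goods with $k$ features in $[0,1]$, some EF1 allocation has discrepancy at most $C\sqrt{k}$.
\end{theorem}

\begin{proof}
By Baker, Harman \& Pintz \cite{BHP01}, there is a constant $n_0 \geq 3$ such that $[n, n+n^{0.6}]$ contains a prime $p$ whenever $n \geq n_0$. If $n \leq \max\{k,n_0\}$, we use Theorem~\ref{thm:few}. Otherwise, the player faces the adversary of Lemma~\ref{lem:game} and acts as follows until the game ends.

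\begin{itemize}
\item \emph{Round 1.} Use Lemma~\ref{lem:move1}. Since $k < n$, fewer than $(12n)^5$ goods remain.

\item \emph{Rounds 2 to 11.} Use Lemma~\ref{lem:move2} with the prime $p$. Each round has discrepancy $O(\sqrt{k})$. Since $1 - n/p \leq n^{-0.4}$, the size of the pool after these ten rounds is at most $(12n)^5 n^{-4} + O(nk) = O(nk)$.

\item \emph{Later rounds.} Use Lemma~\ref{lem:move3}. Form the packets from any $qs$ goods of the pool by Lemma~\ref{lem:split}(b). For each two packets, pair up their goods arbitrarily, and order the swaps by applying Lemma~\ref{lem:split}(c) to the differences of the paired feature vectors. Every set on every path then has its feature vector within $O(k^{1/6}s^{1/3})$ of the average over the packets.
\end{itemize}

In the $l$-th of the later rounds, $s \leq |R|/n = O(k \cdot (15/16)^l)$. So there are $O(\log 2k)$ such rounds, and their discrepancies sum to
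\[
\sum_{l \geq 1} O\Bigl(k^{1/6} \cdot k^{1/3} \cdot (15/16)^{l/3}\Bigr) = O(\sqrt{k}).
\]
Hence $K_1,\dots,K_n$ have discrepancy $O(\sqrt{k})$. Lemma~\ref{lem:game} turns them into an EF1 allocation by adding $O(\log 2k)$ goods to each, and the discrepancy remains $O(\sqrt{k})$.
\end{proof}

By Proposition~\ref{prop:lower}, the order $\sqrt{k}$ is optimal for every $n \geq 2$.

\section{Applications}

\subsection{Fair Division among Groups}

Suppose that each bundle is shared by a group whose members have their own additive valuations, which need not be bounded. A member of group $i$ with valuation $u$ is \emph{envy-free up to $c$ goods} if, for every $j$, there is a set $Y$ of at most $c$ goods with $u(A_i) \geq u(A_j \setminus Y)$.

\begin{corollary}
\label{cor:groups}
Let $n$ nonempty groups have $n+k$ members in total, where $k \geq 1$, and choose one representative in each group. There is an allocation that is EF1 for the representatives and envy-free up to $O(\sqrt{k})$ goods for all other members.
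\end{corollary}

\begin{proof}
We use the reduction of \cite{MS22}. Let $D = \lceil C\sqrt{2k}\, \rceil$. For each of the $k$ other members, with valuation $u$, let $T$ be the set of her $\min\{m, 2nD\}$ most valuable goods, and let $\theta$ be the smallest value in $T$. She contributes two features. The first is the indicator of $T$. The second is $u(g)/\theta$ outside $T$ and zero on $T$; if $\theta = 0$, it is identically zero. Apply Theorem~\ref{thm:main} to the representatives and these $2k$ features.

Every bundle contains at most $3D$ goods of $T$. So it suffices to show $u(A_i) \geq u(A_j \setminus T)$ for all $i,j$. This is trivial if $T = M$ or $\theta = 0$. Otherwise, every bundle contains at least $D$ goods of $T$, and the second feature gives
\[
u(A_i) \geq D\theta + u(A_i \setminus T) \geq u(A_j \setminus T). \qedhere
\]
\end{proof}

For all group sizes with $n \geq 2$ and $k \geq 4$, there are instances that require the removal of $\frac{1}{96}\sqrt{k/2-1}$ goods \cite[Theorem~1]{Dup26}. The optimal guarantee is therefore $\Theta(\sqrt{k})$.

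\subsection{Overlapping Categories and Soft Conflicts}

When the features are numerous but sparse, it is better to use the third move alone.

\begin{theorem}
\label{thm:categories}
Let $T_1,\dots,T_k \subseteq M$ be categories, which may overlap, and put $\ell = \log_2(km)$. For any number of agents with additive valuations, the following hold.
\begin{enumerate}
\item[(a)] There is an EF1 allocation in which every bundle contains $|T|/n \pm O(\sqrt{\ell|T|/n} + \ell^2)$ goods of each category $T$.
\item[(b)] If every good lies in at most $\Delta \geq 1$ categories, there is an EF1 allocation in which every bundle contains $|T|/n \pm O(\Delta\log^2 m)$ goods of each category $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The player uses Lemma~\ref{lem:move3} in every round, so there are $O(\log m)$ rounds. In each round, she orders the pool as described below and takes $q$ disjoint intervals of length $s$ as the packets. The swaps run from left to right in both packets. Thus each $S_i$ is a union of at most two intervals, of total length $s$. For an interval $I$ and a category $T$, we call $\bigl||I \cap T| - |I|\,|T \cap R|/|R|\bigr|$ the \emph{error}. It suffices to bound the differences between the numbers $|K_i \cap T|$. Indeed, Lemma~\ref{lem:game} adds only $O(\log m)$ goods to each bundle, and the final counts have average $|T|/n$.

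(a) For a category $T$, put $a = |T \cap R|/n$. In a uniformly random order, an interval of length at most $s$ contains at most $a$ goods of $T$ in expectation. We apply the Chernoff bound for sampling without replacement \cite{Hoe63} and a union bound over at most $km^2$ pairs $(I,T)$. This gives an order in which all these errors are $O(\sqrt{a\ell} + \ell)$. Hence
\[
|S_i \cap T| = \frac{s\,|T \cap R|}{|R|} \pm O(\sqrt{a\ell} + \ell).
\]
The main term is at least $a/16$. So the value of $a$ in the next round is at most $\frac{15}{16}a + O(\sqrt{a\ell} + \ell) \leq \frac{31}{32}a + O(\ell)$. In round $l$ we therefore have $a \leq (31/32)^{l-1}|T|/n + O(\ell)$. The errors of all rounds sum to $O(\sqrt{\ell|T|/n} + \ell^2)$.

(b) Take as features the constant $1$ and the indicators of the categories. The difference of two feature vectors has $1$-norm at most $2\Delta$. By the Beck--Fiala theorem \cite{BF81}, any family of such vectors has a signed sum of maximum norm at most $4\Delta$. So every halving in the proof of Lemma~\ref{lem:split}(c) can be done with error $O(\Delta)$. We obtain an order in which every prefix $P$ has $x(P)$ within $O(\Delta\log m)$ of $\gamma x(R)$ for some $\gamma \in [0,1]$. The first feature gives $|P| = \gamma|R| \pm O(\Delta\log m)$. Thus every prefix, and hence every interval, has error $O(\Delta\log m)$. Summing over the rounds proves the claim.
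\end{proof}

We finally return to soft conflicts \cite{YY26}. Here a graph $(M,E)$ is given, and an edge is \emph{violated} if its two ends lie in the same bundle.

\begin{corollary}
\label{cor:conflicts}
For any number of agents with additive valuations and any conflict graph, there is an EF1 allocation in which every good $g$ lies on at most
\[
\frac{\deg(g)}{n} + O\Biggl(\sqrt{\frac{\deg(g)\log m}{n}} + \log^2 m\Biggr)
\]
violated edges.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:categories}(a) to the $m$ neighborhoods.
\end{proof}

By the Cauchy--Schwarz inequality, the total number of violations is at most
\[
|E|/n + O\bigl(\sqrt{m|E|\log m/n} + m\log^2 m\bigr).
\]
This is $(1+o(1))|E|/n$ whenever the average degree is $\omega(n\log^2 m)$. In comparison, the $(1+o(1))|E|/n$ bound of \cite{YY26} needs no assumption on the average degree, but it is proved for constant $n$ and controls only the total.

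\section{Conclusion}

For additive valuations, requiring EF1 does not change the worst-case order $\Theta(\sqrt{k})$ of the discrepancy of $k$ features, however many agents there are.

Our proof for large $n$ gives no efficient algorithm, since it rests on a degree argument and on the pigeonhole principle. It is open whether the bound $O(\sqrt{n+k})$ of Theorem~\ref{thm:few} can be lowered to $O(\sqrt{k})$ in polynomial time. Also, paying with goods makes the bundle sizes slightly unequal. We expect that this can be avoided.

\begin{conjecture}
For additive valuations, there is always an EF1 allocation with discrepancy $O(\sqrt{k})$ in which the bundle sizes differ by at most one.
\end{conjecture}

\end{document}
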